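# LOWER BOUNDS FOR THE FORWARD STEP OF STRONGLY ACCRETIVE MAPPINGS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let ψ be a k-strongly accretive, δ-Lipschitz self-mapping of a real Banach space. We show that the estimate $\operatorname{Lip}(I-\psi)\le\sqrt{1-2k+C\delta^2}$, on which algorithms for variational-like inclusions rest, holds in every Banach space with $C=4/3$ and can fail with $C=5/4$. For large $\kappa=\delta/k$, the longest step $h$ that makes $I-h\psi$ nonexpansive for all such ψ in all Banach spaces is $2k\delta^{-2}(1-\Theta(\kappa^{-3}))$, which is shorter than in Hilbert space. The best contraction factor valid in all Banach spaces is $\exp(-1/(2\kappa^2))+O(\kappa^{-5})$.

## 1. Introduction

Many iterative methods for variational inclusions contain a forward step $I-\psi$, where ψ is k-strongly accretive and δ-Lipschitz. In a Hilbert space this step has Lipschitz constant at most $\sqrt{1-2k+\delta^2}$, so it is a contraction when $\delta^2<2k$ [13]. Alimohammady and Roohi [1] solve implicit variational-like inclusions in spaces with modulus of smoothness $\rho_X(t)\le ct^2$. Following Xia and Huang [11], they use the constant $\sqrt{1-2k+64c\delta^2}$. For arbitrary norms on $\mathbb R^n$, the best estimate for small steps known to us is $e^{-k}+e^\delta-1-\delta$, due to Davydov, Jafarpour, Proskurnikov and Bullo [7].

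We ask how far such estimates can be improved. Let $\Phi(k,\delta)$ be the least Lipschitz bound for $I-\psi$ that is valid in all real Banach spaces. We prove that $64c$ can be replaced by $4/3$ but not by $5/4$. Our main results concern the case where $\delta/k$ exceeds a sufficiently large absolute constant. In that case
$$\Phi(k,\delta)=e^{-k+\delta^2/2}+O(k^2\delta)\quad\text{if }\delta^2\le 2k,\qquad \Phi(k,\delta)=1+\Theta(\delta^5)\quad\text{if }\delta^2=2k .$$
In particular, the Hilbert space rule $\delta^2<2k$ does not guarantee nonexpansiveness, and we obtain the exact order of its failure. The examples are linear and act on subspaces of $L_p$, $2\le p<\infty$, of dimension at most five. They therefore belong to the class of spaces used in [1].

Section 2 contains definitions and a linearization lemma. In Section 3 we express Φ through an extremal problem for functions on a half-line and prove the upper estimates. Section 4 gives the matching lower bounds. Section 5 returns to the inclusion problem of [1].

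## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space, $J(x)=\{x^*\in X^*:\langle x^*,x\rangle=\|x\|^2=\|x^*\|^2\}$, and $0<k\le\delta$.

**Definition 2.1.** A mapping $\psi:X\to X$ is of *class $(k,\delta)$* if

(a) it is δ-Lipschitz, and

(b) it is *k-strongly accretive*, that is, for all $x,y$ some $j\in J(x-y)$ satisfies $\langle j,\psi(x)-\psi(y)\rangle\ge k\|x-y\|^2$.

The estimate under study is the following.

**Proposition 2.2.** ([11]; [1, Proposition 2.5]) *If $\rho_X(t)\le ct^2$ and ψ is of class $(k,\delta)$, then $\operatorname{Lip}(I-\psi)\le\sqrt{1-2k+64c\delta^2}$.*

When $\dim X\ge2$, we have $\rho_X(t)\ge\sqrt{1+t^2}-1$ [9], and hence $64c\ge32$. Subspaces of $L_p$, $2\le p<\infty$, satisfy the hypothesis with $c=(p-1)/2$.

The next lemma uses Lindenstrauss's method of linearization by averaging (see [2, Chapter 7]). Its first step is a standard property of accretive mappings (see [8, §13]).

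**Lemma 2.3.** *Let ψ be of class $(k,\delta)$ and let $x\ne y$. There is a linear operator $A$ on $X^*$ such that $\|A\|\le\delta$, $\|e^{-tA}\|\le e^{-kt}$ for $t\ge0$, and*
$$\langle Ax^*,x-y\rangle=\langle x^*,\psi(x)-\psi(y)\rangle\qquad(x^*\in X^*).$$

*Proof.* For $0<t<1/\delta$, the mapping $I+t\psi$ is bijective and $(I+t\psi)^{-1}u=u-t\psi(u)+O(t^2)$. By accretivity, the inverse is $(1+tk)^{-1}$-Lipschitz. Let $x^*$ be any unit functional with $\langle x^*,u-w\rangle=\|u-w\|$. Applying it to $(I+t\psi)^{-1}u-(I+t\psi)^{-1}w$ and letting $t\to0$, we get
$$\langle x^*,\psi(u)-\psi(w)\rangle\ge k\|u-w\|.\tag{2.1}$$

Put $v=x-y$. Given a finite-dimensional subspace $E\ni v$ and $r>0$, convolve the mapping $E\ni u\mapsto\psi(y+u)$ with a smooth probability density supported in the $r$-ball of $E$. Call the result $\psi_{E,r}$, and set
$$L_{E,r}=\int_0^1D\psi_{E,r}(tv)\,dt:E\to X .$$
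Then $\|L_{E,r}\|\le\delta$ and $\|L_{E,r}v-\psi(x)+\psi(y)\|\le2\delta r$. By (2.1), $\langle x^*,L_{E,r}u\rangle\ge k$ whenever $u\in E$ and $\|x^*\|=\|u\|=\langle x^*,u\rangle=1$.

Define $\langle Ax^*,u\rangle=\lim\langle x^*,L_{E,r}u\rangle$, the limit being taken along an ultrafilter for which $E$ exhausts $X$ and $r\to0$. Then $\|A\|\le\delta$ and the required identity holds.

Moreover, $\|(I+tA)x^*\|\ge(1+tk)\|x^*\|$ for $t>0$ and every norm-attaining $x^*$. Such functionals are dense in $X^*$ by the Bishop–Phelps theorem [3], so the inequality holds for all $x^*$. The formula $e^{-tA}=\lim_n(I+tA/n)^{-n}$ completes the proof. ∎

## 3. The Best Lipschitz Constant of the Forward Step

From now on, $\varepsilon=k/\delta$.

**Definition 3.1.** (a) $\Phi(k,\delta)$ is the supremum of $\operatorname{Lip}(I-\psi)$ over all $X$ and all ψ of class $(k,\delta)$.

(b) $\mathcal F_\varepsilon$ is the set of smooth functions $f:[0,\infty)\to\mathbb R$ such that
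$$|f^{(n)}(t)|\le e^{-\varepsilon t}\qquad(n\ge0,\ t\ge0).$$

(c) An *exponential sum with $d$ terms* is a real-valued function $\sum_{i=1}^da_ie^{z_it}$, where $a_i,z_i\in\mathbb C$.

The set $\mathcal F_\varepsilon$ is compact for locally uniform convergence of all derivatives. It is invariant under $f\mapsto-f'$ and under $f\mapsto e^{\varepsilon h}f(\cdot+h)$, $h\ge0$.

Passing from operators to functions of exponential type is an idea from the theory of numerical ranges [4, 6]. Here it takes the following form.

**Theorem 3.2.** (a) *$\Phi(k,\delta)\le\max\{f(0)+\delta f'(0):f\in\mathcal F_\varepsilon\}$, with equality if $k<\delta$.*

(b) *Let $k<\delta$, $f\in\mathcal F_\varepsilon$ and $0\le L<f(0)+\delta f'(0)$. There are $p\in[2,\infty)$, a closed subspace $X$ of $L_p$, and a linear ψ of class $(k,\delta)$ on $X$ with $\|I-\psi\|>L$. If $f$ is an exponential sum with $d$ terms, one can take $\dim X\le d$.*

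*Proof.* Given ψ and $x\neq y$, take $A$ from Lemma 2.3 and a unit functional $x^*$ norming $x-y-\psi(x)+\psi(y)$. The function
$$f(t)=\langle e^{-tA/\delta}x^*,x-y\rangle/\|x-y\|$$
belongs to $\mathcal F_\varepsilon$, and $f(0)+\delta f'(0)=\|x-y-\psi(x)+\psi(y)\|/\|x-y\|$. This proves the inequality in (a). Equality will follow from (b).

For (b), fix $a\in(\varepsilon,1)$ and put $\tilde f(t)=e^{-\mu at}f((1-\mu)t)$. Choose $\mu\in(0,1)$ so small that $\tilde f(0)+\delta\tilde f'(0)>L$. By Leibniz's rule,
$$e^{\varepsilon t}|\tilde f^{(n)}(t)|\le(1-\mu+\mu a)^ne^{-\mu(a-\varepsilon)t}.$$
Let $X_0$ be the span of $\tilde f$ and its derivatives. Identify $u\in X_0$ with $U(n,t)=e^{\varepsilon t}u^{(n)}(t)$, an element of $L_p(\mathbb N_0\times[0,\infty))$, and let $X$ be the closure of $X_0$.

Put $\psi u=-\delta u'$. Clearly $\|\psi u\|_p\le\delta\|u\|_p$. Since $\psi u$ corresponds to $kU-\delta\,\partial_tU$, its pairing with $|U|^{p-2}U$ equals
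$$k\|U\|_p^p+\frac\delta p\sum_n|U(n,0)|^p\ge k\|U\|_p^p .$$
Thus ψ extends to an operator of class $(k,\delta)$ on $X$.

As $p\to\infty$, the $L_p$-norms tend to supremum norms. So $\lim\|\tilde f\|_p\le1$, while $\lim\|\tilde f-\psi\tilde f\|_p\ge\tilde f(0)+\delta\tilde f'(0)>L$. It suffices to take $p$ large. The assertion about the dimension is clear from the construction. ∎

**Example 3.3.** Let
$$v(t)=\tfrac2{\sqrt3}\,e^{-t/2}\sin\tfrac{\sqrt3\,t}2 .\tag{3.1}$$
Then $v''+v'+v=0$ and $v'''=v$, and the values of $v,v',v''$ at $0$ are $0,1,-1$. For every solution $u$ of this differential equation, $u^2+u'^2$ is nonincreasing. Taking $u=v$ and $u=v''$, we see that all derivatives of $v$ are bounded by $1$ on $[0,\infty)$. Also $\max|v|=e^{-\pi/\sqrt{27}}<0.55$.

By Leibniz's rule, $f(t)=e^{-\varepsilon t}\bigl(0.45+v((1-\varepsilon)t)\bigr)$ belongs to $\mathcal F_\varepsilon$. For $\delta=2$ and small $k$,
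$$f(0)+\delta f'(0)=2.45-2.9\,\varepsilon>\sqrt6>\sqrt{1-2k+\tfrac54\delta^2}.$$
By Theorem 3.2, Proposition 2.2 with $5/4$ in place of $64c$ is false in a three-dimensional subspace of some $L_p$, $2\le p<\infty$.

**Theorem 3.4.** *For all $0<k\le\delta$, we have $\Phi(k,\delta)\le\sqrt{1-2k+\frac43\delta^2}$.*

*Proof.* Put $N(a,b)=(a^2-2\varepsilon ab+\frac43b^2)^{1/2}$. We must show that $f(0)+\delta f'(0)\le N(1,\delta)$ for all $f\in\mathcal F_\varepsilon$.

*Case 1: $\varepsilon\le2/5$.* Let $B=1+\varepsilon^2$. For $0\le\sigma\le\delta$, Taylor's formula gives
$$f(0)+\delta f'(0)\le f(\sigma)+\tfrac12\sigma^2+\delta-\sigma\le1+\delta-(1+\varepsilon)\sigma+\tfrac12B\sigma^2 .$$
If $\delta\le(1+\varepsilon)/B$, take $\sigma=\delta$. The square of the right side is then $1-2\varepsilon\delta+\delta^2[B+(\varepsilon-B\delta/2)^2]$. The bracket is at most $B+\max\{\varepsilon^2,(1-\varepsilon)^2/4\}\le1.32$.

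Otherwise take $\sigma=(1+\varepsilon)/B$. The right side becomes $\delta+w$, where $w=\frac12-\varepsilon/B$. By considering the discriminant, we have $(\delta+w)^2\le N(1,\delta)^2$ as soon as $3(w+\varepsilon)^2+w^2\le1$. This holds because
$$3(w+\varepsilon)^2+w^2\le1+\frac\varepsilon B\,(\varepsilon+3\varepsilon^2+3\varepsilon^5-1)\le1 .$$

*Case 2: $\varepsilon\ge2/5$.* Let $Q$ be the maximum of $(af(0)+bf'(0))/N(a,b)$ over $f\in\mathcal F_\varepsilon$ and $a,b\ge0$, not both zero. Suppose that $Q>1$. A maximizer has $a,b>0$, and we normalize it by $a=1$.

Write $p=f(0)$ and $q=f'(0)$. Stationarity in $b$ gives
$$p=\frac{Q(1-\varepsilon b)}{N(1,b)},\qquad q=\frac{Q(\frac43b-\varepsilon)}{N(1,b)},$$
so that $\varepsilon p+q=b(\varepsilon q+\frac43p)$.

The function $e^{\varepsilon h}(f(h)+bf'(h))$, $h\geq 0$, is largest at $h=0$. Hence $\varepsilon(p+bq)+q+bf''(0)\le0$, that is, $-f''(0)\ge2\varepsilon q+\frac43p$. Put $a_1=2\varepsilon-\frac43b$. Since $N(a_1,1)=\frac2{\sqrt3}N(1,b)$, we obtain
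$$-a_1f'(0)-f''(0)\ge\tfrac43(p+bq)=\tfrac2{\sqrt3}\,Q\,N(a_1,1).\tag{3.2}$$
If $a_1\ge0$, this contradicts the definition of $Q$, because $-f'\in\mathcal F_\varepsilon$. If $a_1<0$, the left side of (3.2) is at most $1+|a_1|$, whereas
$$\tfrac43N(a_1,1)^2-(1+|a_1|)^2\ge\tfrac13a_1^2-\tfrac{14}{15}|a_1|+\tfrac79>0 .$$
This is again a contradiction. Therefore $Q\le1$. ∎

For small δ there is a much finer estimate. Its proof uses a two-point expansion of the kind introduced by Whittaker [10].

**Theorem 3.5.** *If $0<k\le\delta\le1$, then $\Phi(k,\delta)\le e^{-k+\delta^2/2}+k^2\delta+\delta^5/10$.*

*Proof.* Put $w=-z^2$ and $\ell_j=\sum_{m\ge0}(2m+1)^{-2j}$. The partial fraction expansion of $\tanh$ and the product formula for $\cosh$ give
$$-(1+z^2)\,z\tanh\frac{\pi z}2=\frac\pi2w-\sum_{j\ge2}c_jw^j,\qquad \frac{1+z^2}{\cosh(\pi z/2)}=\prod_{m\ge1}\Bigl(1-\frac w{(2m+1)^2}\Bigr)^{-1}=\sum_{j\ge0}d_jw^j .$$
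Here $c_j=\frac4\pi(\ell_{j-1}-\ell_j)>0$ and $d_j>0$. Both series converge for $|w|<9$. Evaluating at $w=1$ yields $\sum c_j=\frac\pi2-\frac4\pi$ and $\sum d_j=\frac4\pi$. Also $c_2=\frac\pi2-\frac{\pi^3}{24}>\frac14$.

Since $e^u/\cosh u-\tanh u=1$, the identity
$$z+z^3=\frac\pi2w-\sum_{j\ge2}c_jw^j+ze^{\pi z/2}\sum_{j\ge0}d_jw^j$$
holds in the algebra of absolutely summable power series in $z$.

Let $f\in\mathcal F_\varepsilon$. The functional $z^n\mapsto f^{(n)}(0)$ is continuous on this algebra and sends $z^ne^{\pi z/2}$ to $f^{(n)}(\pi/2)$. Put $a=1+f''(0)\ge0$ and $b=1-f^{(4)}(0)\ge0$. Applying the functional gives
$$f'(0)+f'''(0)\ge-\frac\pi2a+c_2b+\frac4\pi\bigl(1-e^{-\pi\varepsilon/2}\bigr)\ge-\frac\pi2a+\frac b4+2\varepsilon-\frac\pi2\varepsilon^2.\tag{3.3}$$

By Taylor's formula,
$$f(0)+\delta f'(0)=f(\delta)-\frac{\delta^2}2f''(0)-\frac{\delta^3}6f'''(0)-\frac{\delta^4}{24}f^{(4)}(0)+E,\qquad|E|\le\frac{\delta^5}{120}.\tag{3.4}$$
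Estimate $f'''(0)$ by (3.3). Since $\delta\le1$, the resulting coefficients of $a$ and $b$ are nonpositive, and so
$$f(0)+\delta f'(0)\le f(\delta)+\frac{\delta^3}6f'(0)+\frac{\delta^2}2-\frac{k\delta^2}3-\frac{\delta^4}{24}+\frac\pi{12}k^2\delta+\frac{\delta^5}{120}.$$
Next, $|f''|\le1$ implies $f'(0)\le f'(\delta)+\delta$, and therefore
$$f(\delta)+\frac{\delta^3}6f'(0)\le f\Bigl(\delta+\frac{\delta^3}6\Bigr)+\frac{\delta^4}6+\frac{\delta^6}{72}.$$
The first term on the right is at most $e^{-k-k\delta^2/6}\le e^{-k}-\frac16k\delta^2+\frac7{36}k^2\delta^2$. Altogether,
$$f(0)+\delta f'(0)\le e^{-k}+(1-k)\Bigl(\frac{\delta^2}2+\frac{\delta^4}8\Bigr)+\frac{k\delta^4}8+\Bigl(\frac\pi{12}+\frac7{36}\Bigr)k^2\delta+\frac{\delta^5}{45}.$$
The first two terms sum to at most $e^{-k+\delta^2/2}$, and $k\delta^4\le\frac12(k^2\delta+\delta^5)$. Theorem 3.2(a) now gives the claim. ∎

**Remark 3.6.** In 2-uniformly smooth spaces, Xu's inequality [12] replaces $64c$ by the constant of 2-uniform smoothness of the space, which is $p-1$ for $L_p$, $p\geq2$. Theorems 3.4 and 3.5 require no smoothness and no restriction on the dimension. The estimate of [7, Lemma 19(i)] quoted in the introduction contains the term $\delta^3/6$, which Theorem 3.5 removes.

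## 4. Lower Bounds for Large Condition Numbers

In the constructions of this section, ε is small and $0<\delta\le2\varepsilon$. The latter condition is the same as $\delta^2\le2k$. Put
$$\nu=\arcsin\varepsilon,\qquad\omega=\cos\nu,\qquad\chi=2\nu-\omega\delta .$$
Then $0<\chi=2\varepsilon-\delta+O(\varepsilon^3)$.

Differentiating $e^{-\varepsilon t}\cos(\omega t+\varphi)$ adds $\frac\pi2+\nu$ to its phase. Hence
$$f_0(t)=e^{-\varepsilon t}\cos\omega(t-\delta)$$
belongs to $\mathcal F_\varepsilon$. This function corresponds to a rotation-dilation of the Euclidean plane. We shall perturb it while staying inside $\mathcal F_\varepsilon$.

**Definition 4.1.** A *corrector* is an exponential sum $g$ such that

(a) all its exponents $z$ satisfy $|z|<1$ and $\operatorname{Re}z<0$,

(b) $g(0)=1$, and

(c) $|g^{(n)}(j\pi/2)|<1$ for all integers $n\ge0$ and $j\ge1$ with $n+j$ even.

**Example 4.2.** Let $g_1(t)=4e^{-t/2}-3e^{-0.9t}$. In every derivative the two terms have opposite signs. At the points in (c), the first has modulus at most $\max\{2e^{-\pi/4},4e^{-\pi/2}\}<1$, and the second has modulus at most $3e^{-0.45\pi}<1$. So $g_1$ is a corrector. Moreover,
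$$g_1(0)+g_1''(0)=-0.43,\qquad|g_1^{(n)}(0)|<2\quad(n\ge4).$$

**Example 4.3.** With $v$ as in (3.1) and $0<\theta\le1$, let
$$g_{a,\theta}(t)=ae^{-\theta t}+(a+\theta^{-2})\,v(\theta t)+(1-a)\,v'(\theta t).$$
Its derivatives of orders $0,1,2,3$ at $0$ are
$$1,\qquad\theta(\theta^{-2}-1+a),\qquad-1,\qquad\theta^3(1-2a).$$
For $a=\theta=1$ we have
$$g_{1,1}^{(n)}(t)=(-1)^ne^{-t}+\tfrac4{\sqrt3}\,e^{-t/2}\sin\Bigl(\tfrac{\sqrt3\,t}2+\tfrac{2\pi n}3\Bigr).$$
For $t=\pi/2$ and odd $n$ this takes three values, which to three decimals are $0.822$, $-0.532$ and $-0.913$. Its modulus is below $0.53$ for $t\ge\pi$, and at most $3$ at $t=0$.

The expression $\theta^{-n}g_{a,\theta}^{(n)}(t)$ is 6-periodic in $n$. As $(a,\theta)\to(1,1)$, it tends to $g_{1,1}^{(n)}(t)$ uniformly in $n$ and $t\ge0$. Fix $a>1$ close to $1$, and then $\theta<1$ sufficiently close to $1$. We obtain a corrector $g_2=g_{a,\theta}$ with three terms such that
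$$g_2(0)+g_2''(0)=0,\qquad b_0:=-g_2'(0)-g_2'''(0)>0,\qquad|g_2^{(n)}(0)|<4\quad(n\ge0).$$

For an exponential sum $g$, let $\hat g$ be the unique function of the form
$$\hat g(t)=g(t)-e^{-\varepsilon t}\bigl(\alpha_1\cos\omega(t-\delta)+\alpha_2\sin\omega(t-\delta)\bigr)$$
with $\hat g(\delta)=\hat g'(\delta)=0$. Suppose that the exponents of $g$ are fixed and its coefficients are bounded. Then $\alpha_1=g(0)+O(\varepsilon)$ and $\alpha_2=g'(0)+O(\varepsilon)$, whence
$$\hat g''(0)=g(0)+g''(0)+O(\varepsilon),\qquad\hat g'''(0)=g'(0)+g'''(0)+O(\varepsilon).\tag{4.1}$$

The next lemma reduces the infinitely many inequalities defining $\mathcal F_\varepsilon$ to one.

**Lemma 4.4.** *Let $g_*$ be a corrector, and let $K>1$ satisfy $|g_*^{(n)}(0)|<K$ for all $n\ge4$. There is $\varepsilon_0>0$ with the following property. Suppose that*

(a) *$\varepsilon\le\varepsilon_0$ and $0<\delta\le2\varepsilon$,*

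(b) *$g$ has the same exponents as $g_*$, and its coefficients are within $\varepsilon_0$ of those of $g_*$,*

(c) *$0\le(K-1)m\le\frac12(4\varepsilon-\delta)^2$.*

*Put $f=f_0+m\hat g$ and*
$$V(t)=-e^{\varepsilon t}f''(t)=\cos(\omega t+\chi)-me^{\varepsilon t}\hat g''(t).$$
*Then $V>0$ and $V''\le-\frac12$ on $[0,1]$. If moreover $V\le1$ on $[0,1]$, then $f\in\mathcal F_\varepsilon$.*

*Proof.* It suffices to prove the assertions eventually along any sequence of data with $\varepsilon\to0$ and $g\to g_*$. Along such a sequence $m=O(\varepsilon^2)$. Collecting the trigonometric terms and using $g_*(0)=1$, we get
$$U_n(t):=e^{\varepsilon t}f^{(n)}(t)=P\cos\bigl(\omega t+\tfrac{n\pi}2+n\nu-\varphi\bigr)+me^{\varepsilon t}g^{(n)}(t),\tag{4.2}$$
where $P=1-m(1+o(1))$ and $\varphi=\omega\delta+O(m)$ do not depend on $n$ or $t$.

For each fixed even $n$, the function $V_n=(-1)^{n/2}U_n$ tends to $\cos t$ in $C^2[0,1]$. Since $\cos1>\frac12$, eventually
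$$V_n>0\quad\text{and}\quad V_n''\le-\tfrac12\quad\text{on }[0,1].\tag{4.3}$$
As $V=V_2$, the first assertion follows.

Suppose now that, along a subsequence, $V\le1$ on $[0,1]$ but $|U_n(t)|>1$ at some point $(n,t)$ depending on the data. By (4.2), $m>0$ and $e^{\varepsilon t}|g^{(n)}(t)|\ge1-o(1)$. By Definition 4.1(a), this last quantity decays exponentially in $n+t$, uniformly for small ε. So the points $(n,t)$ are bounded, and we may assume that $n$ is constant and $t\to t_*$.

In the limit,
$$|g_*^{(n)}(t_*)|\ge1,\qquad|\cos(t_*+n\pi/2)|=1 .$$
The second relation says that $t_*=j\pi/2$ with $n+j$ even. By Definition 4.1(c), the first then forces $j=0$. Thus $n$ is even, and eventually $V_n(t)>1$ at a point of $[0,1]$.

For $n=2$ this is excluded by assumption. For $n=0$ it contradicts (4.3), since $V_0(\delta)=1$ and $V_0'(\delta)=0$.

Finally, let $n\ge4$. Then $n\nu-\varphi=n\varepsilon-\delta+O(\varepsilon^2)$, and $n\varepsilon-\delta\ge4\varepsilon-\delta\ge2\varepsilon$. Hence eventually
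$$V_n'(0)=-P\omega\sin(n\nu-\varphi)+O(\varepsilon^2)<0$$
and
$$V_n(0)\le1-\tfrac12(4\varepsilon-\delta)^2+m\bigl(|g_*^{(n)}(0)|-1\bigr)+o(\varepsilon^2)<1 .$$
The last inequality uses (c) and $|g_*^{(n)}(0)|<K$. By concavity, $V_n<1$ on $[0,1]$, a contradiction. ∎

**Theorem 4.5.** *There are absolute constants $\kappa_0$ and $C$ such that, whenever $\delta/k\ge\kappa_0$ and $\delta^2\le2k$,*
$$\bigl|\Phi(k,\delta)-e^{-k+\delta^2/2}\bigr|\le Ck^2\delta .$$
*The lower bound holds already for linear mappings on subspaces of $L_p$, $2\le p<\infty$, of dimension at most four.*

*Proof.* The upper bound follows from Theorem 3.5, since $\delta\le2\varepsilon\le1$ and $\delta^5\le4k^2\delta$.

For the lower bound, take $g=g_*=g_1$ and $K=2$. By (4.1), $\hat g''(0)\le-0.4$ for small ε. Put
$$m=\frac{1-\cos\chi}{|\hat g''(0)|}\le\frac54\chi^2 .$$
Since $\chi\le\frac12(4\varepsilon-\delta)(1+O(\varepsilon^2))$, condition (c) of Lemma 4.4 holds. Furthermore,
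$$V(0)=1,\qquad V'(0)=-\omega\sin\chi+O(\chi^2)\le0 .$$
By concavity, $V\le1$ on $[0,1]$. Therefore $f=f_0+m\hat g$ belongs to $\mathcal F_\varepsilon$.

This function satisfies
$$f(\delta)=e^{-k},\qquad f''(0)=-1,\qquad f'''(0)=3\varepsilon-\delta+O(\varepsilon^2),\qquad f^{(4)}(0)=1+O(\varepsilon^2).$$
Since $\varepsilon^2\delta^3=k^2\delta$, formula (3.4) gives
$$f(0)+\delta f'(0)=e^{-k}+\frac{\delta^2}2-\frac{k\delta^2}2+\frac{\delta^4}8+O(k^2\delta)=e^{-k+\delta^2/2}+O(k^2\delta).$$
As $f$ has four terms, Theorem 3.2(b) completes the proof. ∎

On the curve $\delta^2=2k$, Theorem 4.5 does not decide whether Φ exceeds $1$. The second corrector settles this.

**Theorem 4.6.** *There is an absolute constant $c_0>0$ such that, for all sufficiently small δ,*
$$1+c_0\delta^5\le\Phi(\delta^2/2,\delta)\le1+\tfrac7{20}\delta^5 .$$
*The lower bound holds already for linear mappings on subspaces of $L_p$, $2\le p<\infty$, of dimension at most five.*

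*Proof.* The upper bound is Theorem 3.5 with $k=\delta^2/2$.

For the lower bound, note that now $\delta=2\varepsilon$ and $\chi=O(\varepsilon^3)$. Take $g_*=g_2$, $K=4$ and $m=\varepsilon^2/2$, so that condition (c) of Lemma 4.4 holds. Let $g(t)=g_2(t)+\alpha e^{-\theta t}$, where α is determined by the linear equation
$$m\hat g''(0)=\varepsilon^{7/2}.$$
By (4.1), this equation reads $O(\varepsilon)+\alpha(1+\theta^2+O(\varepsilon))=2\varepsilon^{3/2}$. Hence $\alpha=O(\varepsilon)$, and the lemma applies.

We have $V(0)\le1-\varepsilon^{7/2}$ and $V'(0)=O(\varepsilon^2)$. Since $V''\le-\frac12$, it follows that $V\le V(0)+V'(0)^2<1$ on $[0,1]$. Thus $f=f_0+m\hat g$ belongs to $\mathcal F_\varepsilon$.

The contribution of $f_0$ is
$$f_0(0)+\delta f_0'(0)=\cos2\nu\cos\omega\delta+\sin2\nu\sin\omega\delta=\cos\chi=1+O(\varepsilon^6).$$
Since $\hat g(\delta)=0$ and $\hat g'''(0)=-b_0+O(\varepsilon)$, Taylor's formula gives
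$$m\bigl(\hat g(0)+\delta\hat g'(0)\bigr)=-\frac{\delta^2}2m\hat g''(0)-\frac{\delta^3}6m\hat g'''(0)+O(m\delta^4)=\frac23b_0\varepsilon^5+O(\varepsilon^{11/2}).$$
For small ε, therefore,
$$f(0)+2\varepsilon f'(0)\ge1+\tfrac12b_0\varepsilon^5 .\tag{4.4}$$
As $f$ has five terms, Theorem 3.2(b) completes the proof. ∎

If ψ is of class $(k,\delta)$ and $h>0$, then $h\psi$ is of class $(hk,h\delta)$. So the two theorems can be stated in terms of step sizes.

**Corollary 4.7.** *Let $0<k<\delta$, and suppose that $\kappa=\delta/k$ is sufficiently large.*

(a) *The best contraction factor valid in all Banach spaces is*
$$\min_{h>0}\Phi(hk,h\delta)=e^{-1/(2\kappa^2)}+O(\kappa^{-5})=1-\frac1{2\kappa^2}+\frac1{8\kappa^4}+O(\kappa^{-5}).$$

(b) *The steps $h>0$ with $\Phi(hk,h\delta)\le1$ form an interval $(0,h^*]$, and for an absolute constant $c_1>0$,*
$$\frac{2k}{\delta^2}\Bigl(1-\frac6{\kappa^3}\Bigr)\le h^*\le\frac{2k}{\delta^2}\Bigl(1-\frac{c_1}{\kappa^3}\Bigr).$$

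*Proof.* Put $\sigma=h\delta$. By Theorem 3.2,
$$\Phi(hk,h\delta)=W(\sigma):=\max_{f\in\mathcal F_\varepsilon}\bigl(f(0)+\sigma f'(0)\bigr).$$
The function $W$ is convex and $W(0)=1$, so $\{\sigma\ge0:W(\sigma)\le1\}$ is a closed interval containing $0$.

For $\sigma=2\varepsilon-12\varepsilon^4$, Theorem 3.5 gives $W(\sigma)\le e^{-6\sigma\varepsilon^4}+5.6\,\sigma\varepsilon^4\le1$.

The function in (4.4) satisfies $|f'(0)|\le|f'(2\varepsilon)|+2\varepsilon\le3\varepsilon$. Hence $W(\sigma)>1$ for $2\varepsilon-b_0\varepsilon^4/6<\sigma\le2\varepsilon$. This proves (b).

It also shows that $W$ takes its minimum in $[0,2\varepsilon]$. On that interval $W(\sigma)=e^{-\varepsilon\sigma+\sigma^2/2}+O(\varepsilon^5)$ by Theorem 4.5, and (a) follows. ∎

**Remark 4.8.** (a) In Hilbert space, the best factor is $\sqrt{1-\kappa^{-2}}=1-\frac1{2\kappa^2}-\frac1{8\kappa^4}+O(\kappa^{-6})$, and the limiting step is $2k/\delta^2$. For large κ, neither value is valid in all Banach spaces.

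(b) For arbitrary norms on $\mathbb R^n$ and $C^1$ mappings, [5, Theorem 8] gives the factor $1-\frac1{4\kappa^2}+O(\kappa^{-3})$. Optimizing the later estimate of [7] gives the factor $1-\frac1{2\kappa^2}+\frac1{6\kappa^3}+O(\kappa^{-4})$ and the limiting step $2k\delta^{-2}\bigl(1-\frac2{3\kappa}+O(\kappa^{-2})\bigr)$. Corollary 4.7 improves both, and shows that the remaining gaps from the Hilbert space values cannot be reduced in order.

## 5. Consequences for Variational Inclusions

**Problem 5.1.** ([1, Problem 4.1]) Find $x\in X$ and $y\in M(x)$ such that $0\in S(x,y)+T(\psi(x))$.

We make the following assumptions, which are those of [1, Theorem 4.7] without smoothness of $X$.

(a) ψ is of class $(k,\delta)$, and $\eta:X\times X\to X$ satisfies $\|\eta(x,y)\|\le\gamma\|x-y\|$.

(b) $H:X\to X^*$ is $s$-Lipschitz, and $\langle H(x)-H(y),\eta(x,y)\rangle\ge r\|x-y\|^2$ with $r>0$.

(c) $T:X\multimap X^*$ satisfies $\langle x^*-y^*,\eta(x,y)\rangle\ge\beta\|x-y\|^2$ on its graph, with $\beta>0$, and $H+\lambda T$ is onto for every $\lambda>0$.

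(d) $S:X\times X\to X^*$ is ρ-Lipschitz in its first variable and ξ-Lipschitz in its second.

(e) $M:X\multimap X$ has nonempty closed values and is τ-Lipschitz for the Hausdorff distance $D$.

Fix $\lambda>0$. By [1, Theorem 3.8], the mapping $R=(H+\lambda T)^{-1}$ is $\frac\gamma{r+\lambda\beta}$-Lipschitz. Starting from $x_0\in X$ and $y_0\in M(x_0)$, Algorithm 4.4 of [1] sets
$$x_n=x_{n-1}-\psi(x_{n-1})+R\bigl[H(\psi(x_{n-1}))-\lambda S(x_{n-1},y_{n-1})\bigr]$$
and selects $y_n\in M(x_n)$ with $\|y_n-y_{n-1}\|\le\frac{n+1}nD(M(x_n),M(x_{n-1}))$. Put
$$q_n=\frac\gamma{r+\lambda\beta}\Bigl(s\delta+\lambda\rho+\lambda\tau\xi\,\frac{n+1}n\Bigr),\qquad q=\lim_nq_n .$$

**Theorem 5.2.** *Under* (a)–(e), *in any real Banach space,*
$$\|x_{n+1}-x_n\|\le(\Phi(k,\delta)+q_n)\,\|x_n-x_{n-1}\|.\tag{5.1}$$
*If $\Phi(k,\delta)+q<1$, and in particular if $\sqrt{1-2k+\frac43\delta^2}+q<1$, then $(x_n,y_n)$ converges to a solution of Problem* 5.1.

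*Proof.* We follow the argument of [1]. The arguments of $R$ in two consecutive steps differ in norm by at most $(s\delta+\lambda\rho+\lambda\tau\xi\frac{n+1}n)\|x_n-x_{n-1}\|$. Together with the definition of Φ, this gives (5.1).

If $\Phi(k,\delta)+q<1$, the increments of $(x_n)$ are summable, and hence so are those of $(y_n)$. The limit $(x,y)$ satisfies $y\in M(x)$ by (e). By continuity, $\psi(x)=R[H(\psi(x))-\lambda S(x,y)]$, which is equivalent to $0\in S(x,y)+T(\psi(x))$. ∎

**Remark 5.3.** Our lower bounds apply to (5.1) itself. Let $X$ and ψ be any of the finite-dimensional examples above. Let $H$ be the linear mapping induced by an inner product on $X$, and take
$$\eta(x,y)=x-y,\qquad S=0,\qquad M\equiv\{0\},\qquad\lambda=1,\qquad T=aH\quad(a>0).$$
Then $x_n=(I-\frac a{a+1}\psi)x_{n-1}$. Since ψ is invertible, $x_1-x_0$ can be prescribed freely. As $a\to\infty$, we have $q_1\to0$, while the largest value of $\|x_2-x_1\|/\|x_1-x_0\|$ tends to $\|I-\psi\|$.

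Consequently, in [1, Lemma 4.6] the coefficient $64c$ can be replaced by $4/3$ but not by $5/4$. Even under the additional assumption $\delta^2<2k$, it cannot be replaced by $1$. These lower bounds concern the contraction estimate; we do not claim that the iteration diverges or that Problem 5.1 is unsolvable in these examples.
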